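# A Short Proof That Smooth Decision Rules Fail to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who chooses the regressor in $y=\alpha+\beta x+\varepsilon$ must supply the variation that identifies $\beta$. Do its own changes of mind supply enough? Kaji, Kandori and Yamamoto (2026a) prove that they almost surely do not, provided the action is a smooth function of the Gaussian posterior and satisfies a transversality condition. We give a short, self-contained proof of their theorem, with the same hypotheses and conclusions. If learning were complete, slope precision would grow at least as fast as $t^{2/3}$, and no Lipschitz rule can sustain that rate. The first fact comes from one explicit Lyapunov function, the minimum of two fractional powers. The second comes from a Gaussian tail bound.

## 1 Introduction

Observations of the regression
$$y_t=\alpha+\beta x_t+\varepsilon_t$$
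at a single value of $x_t$ reveal one point of the line and leave its slope undetermined. A decision maker who sets $x_t$ according to its current belief observes many values, because its belief keeps changing. But these values cluster as the belief settles. Is the remaining dispersion enough to reveal $\beta$?

Kaji, Kandori and Yamamoto (2026a), henceforth KKY, prove that it is not. Suppose that the prior and the noise are Gaussian, and that near complete information the action is a smooth function of the posterior mean and covariance. Write $h(a,b)$ for the action at a belief concentrated on $(a,b)$. Their main theorem says that complete learning has probability zero on the parameters at which $h_b\ne h\,h_a$, and also on those near which the rule is constant.

We give a short proof of this theorem. Let $V_t$ be the posterior precision of the slope, so that complete learning means $V_t\to\infty$. We show that $V_t$ can diverge neither quickly nor slowly. If it grew at least as fast as $t^{2/3}$, the belief would converge so quickly that the actions could generate precision of order at most $t^{1/3}\log t$. Slower divergence is excluded by transversality, through a single supermartingale inequality.

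Several ingredients come from KKY. We use their normalized action gap, their observation that it moves multiplicatively around a center, and their use of a fractional moment. The rate $t^{2/3}$ is also an intermediate step in their argument. Their proof (Appendix C and Supplement S3) is the only earlier one we know. It extends the rule and the center beyond their domains, mollifies the center at a bandwidth that depends on the state, and derives a normal form and a weighted moment estimate. A second supermartingale argument then bounds the gap.

Two ideas make these constructions unnecessary. First, we take the minimum of a centered and an uncentered Lyapunov function. The center then matters only while the normalized gap is bounded, and there its Lipschitz continuity is enough. Second, we observe that the rate $t^{2/3}$ is already contradictory, so the gap never has to be shown to be bounded.

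The general tools are older. Fractional powers are standard Lyapunov functions for multiplicative noise (Khasminskii, 2012; Appleby, Berkolaiko and Rodkina, 2009), and it is classical that the minimum of two supermartingales is a supermartingale. Our bound on fast learning adapts the balance between price dispersion and estimation error that underlies the $\sqrt t$ regret rates of dynamic pricing (den Boer and Zwart, 2014; Keskin and Zeevi, 2014). Failure of learning with positive probability was shown for particular certainty-equivalent rules by Lai and Robbins (1982) and den Boer and Zwart (2014).

The abstract exclusion theorem in the supplement of KKY also allows Hölder derivatives and policies that only approximate a smooth map. Kaji, Kandori and Yamamoto (2026b) apply it to forward-looking behavior. We do not treat that extension, or the separate local persistence results of KKY.

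Section 2 sets up the model. Section 3 states the theorem and explains the argument. The Appendix gives the full proof, which assumes no result of KKY.

## 2 Model

The action $x_t$ lies in a compact interval $X$, and the outcome is $y_t=\alpha+\beta x_t+\varepsilon_t$ for $t=1,2,\dots$. The shocks are i.i.d. standard normal and independent of $\vartheta=(\alpha,\beta)$. The prior is $\mu=N(m_0,\Sigma_0)$, with $\Sigma_0$ positive definite. A *decision rule* is a Borel function $\Psi$ with values in $X$, and
$$x_{t+1}=\Psi(m_t,\Sigma_t),$$
where $m_t=(a_t,b_t)$ and $\Sigma_t$ are the posterior mean and covariance.

We write $P$ for the law under which $\vartheta$ is drawn from $\mu$, and $P_\vartheta$ for the law when the truth is fixed at $\vartheta$. Let $\mathcal F_t=\sigma(y_1,\dots,y_t)$, and let $E_t$ be conditional expectation given $\mathcal F_t$ under $P$. "Almost surely" refers to $P$.

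### 2.1 Posterior beliefs

Put
$$z_t=(1,x_{t+1})^\top,\qquad \sigma_t^2=1+z_t^\top\Sigma_tz_t,\qquad k_t=\frac{\Sigma_tz_t}{\sigma_t},\qquad Z_{t+1}=\frac{y_{t+1}-z_t^\top m_t}{\sigma_t}.$$
By the usual formulas for Gaussian conditioning, under $P$ the law of $\vartheta$ given $\mathcal F_t$ is $N(m_t,\Sigma_t)$, the innovation $Z_{t+1}$ is standard normal and independent of $\mathcal F_t$, and
$$m_{t+1}=m_t+k_tZ_{t+1},\qquad \Sigma_{t+1}=\Sigma_t-k_tk_t^\top,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top. \tag{1}$$

In the notation of KKY, the *effective sample size* $A_t>0$, the *average action* $\bar x_t$ and the *slope precision* $V_t>0$ are defined by either of the equivalent formulas
$$\Sigma_t^{-1}=\begin{pmatrix}A_t&A_t\bar x_t\\ A_t\bar x_t&A_t\bar x_t^2+V_t\end{pmatrix},\qquad
\Sigma_t=\begin{pmatrix}1/A_t+\bar x_t^2/V_t&-\bar x_t/V_t\\ -\bar x_t/V_t&1/V_t\end{pmatrix}. \tag{2}$$
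The *action gap* is $D_t=x_{t+1}-\bar x_t$. Comparing entries in the last equation of (1) gives
$$A_{t+1}=A_t+1,\qquad \bar x_{t+1}=\bar x_t+\frac{D_t}{A_{t+1}},\qquad V_{t+1}=V_t+\frac{A_t}{A_{t+1}}D_t^2. \tag{3}$$
Summing the same equation over dates, and evaluating the quadratic forms at $(-e,1)$, gives
$$V_t\le V_0+A_0(\bar x_0-e)^2+\sum_{j=1}^t(x_j-e)^2\qquad\text{for every }e\in\mathbb R. \tag{4}$$

By (3), $\bar x_t=(A_0\bar x_0+\sum_{j\le t}x_j)/(A_0+t)$. So $\bar x_t$ is bounded, its limit points lie in $X$, and it converges to $e$ whenever $x_t$ does. The gap $D_t$ is bounded too, and hence so is $V_t/A_t$. All these bounds are deterministic. By (2), there is therefore a constant $C$ with
$$\operatorname{tr}\Sigma_t\le C/V_t. \tag{5}$$

### 2.2 Decision rules

The posterior can also be recorded as the *state* $s_t=(a_t,b_t,u_t,\bar x_t,w_t)$, where $u_t=1/A_t$ and $w_t=1/V_t$. A state $s=(a,b,u,\bar x,w)$ is *feasible* when $u,w>0$. We write $\psi(s)$ for the rule $\Psi$ in these coordinates.

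A map $h$ from an open set of parameters into $X$ is a *complete-information limit* of the rule if the following holds for each $(a,b)$ in that set and each $\bar x\in X$: whenever feasible states $s_n$ converge to $(a,b,0,\bar x,0)$, the actions $\psi(s_n)$ converge to $h(a,b)$.

### 2.3 Complete learning

Slope precision increases to a limit $V_\infty\le\infty$. Two events describe what happens when this limit is finite. The first is
$$\mathcal W=\{V_\infty<\infty,\ b_t\to b_\infty\ne\beta\}.$$
The second, $\mathcal L$, is the event that $m_t$ has a finite limit $(a_\infty,b_\infty)$, that $x_t$ and $\bar x_t$ have a common finite limit $\bar x_\infty$, and that $a_\infty+b_\infty\bar x_\infty=\alpha+\beta\bar x_\infty$.

The next lemma holds for every decision rule. The dichotomy in parts (ii) and (iii) corresponds to Lemma 3 of KKY. Appendix A gives a direct proof.

**Lemma 1** (Limits of the posterior). *Almost surely, the following hold.*

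(i) $|m_t-\vartheta|^2\le4\operatorname{tr}(\Sigma_t)\log t$ *for all large $t$.*

(ii) *If $V_t\to\infty$, then $(m_t,\Sigma_t)\to(\vartheta,0)$. If in addition the rule has a complete-information limit $h$ near $\vartheta$, then $x_t$ and $\bar x_t$ converge to $h(\vartheta)$.*

(iii) *If $V_\infty<\infty$, then $\mathcal W\cap\mathcal L$ occurs.*

## 3 Main Results

### 3.1 Generic failure of complete learning

Let $\mathbb S$ be the space of symmetric $2\times2$ matrices. The hypotheses are those of Definition 4 of KKY.

**Definition 2** (Regular parameters). A parameter $\vartheta=(\alpha,\beta)$ is *interior regular* if two conditions hold.

1. On some open neighborhood of $(\vartheta,0)$ in $\mathbb R^2\times\mathbb S$ there is a $C^1$ function $\widetilde\Psi$, with locally Lipschitz first derivatives, that equals $\Psi$ wherever $\Sigma$ is positive definite.
2. The function $h=\widetilde\Psi(\cdot,0)$ satisfies the *transversality condition* $h_b(\vartheta)\ne h(\vartheta)h_a(\vartheta)$.

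It is *locally constant* if, for some $e\in X$ and $r>0$, the rule has a complete-information limit on the square $\{|a-\alpha|<r,\ |b-\beta|<r\}$, and $\psi(s)=e$ at all feasible states for which $|a-\alpha|$, $|b-\beta|$, $u$, $w$ and $|\bar x-e|$ are less than $r$.

Denote the two sets of parameters by $\Theta^T$ and $\Theta^C$, and put $\Theta_\psi=\Theta^T\cup\Theta^C$. Both sets are open. For $\Theta^T$ the same extension serves at nearby parameters, and for $\Theta^C$ it suffices to halve $r$.

**Theorem 3** (Generic failure; Theorem 5 of KKY). *For every decision rule and every nondegenerate Gaussian prior $\mu$,*
$$P(V_t\to\infty,\ \vartheta\in\Theta_\psi)=0.$$
*Moreover, $P(\mathcal W\cap\mathcal L,\ \vartheta\in B)=\mu(B)$ for every Borel set $B\subseteq\Theta_\psi$, and $P_\vartheta(\mathcal W\cap\mathcal L)=1$ for Lebesgue-almost every $\vartheta\in\Theta_\psi$. The same two statements hold with $\mathcal W$ in place of $\mathcal W\cap\mathcal L$.*

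Appendix B proves the theorem. It also covers Theorem C.2 of KKY, a variant in which smoothness is imposed in the state coordinates.

### 3.2 Fast and slow learning

The substance of the theorem lies at interior regular parameters, where it follows from two incompatible rates.

**Proposition 4** (No fast learning). *Almost surely on $\{\vartheta\in\Theta^T\}$, $\liminf_t t^{-2/3}V_t=0$.*

**Proposition 5** (No slow learning). *Almost surely on $\{V_t\to\infty,\ \vartheta\in\Theta^T\}$, $\liminf_t t^{-2/3}V_t>0$.*

Proposition 4 follows quickly from (4) and Lemma 1(i). Proposition 5 is proved through the *normalized gap*
$$p_t=\frac{A_tD_t}{V_t}.$$
By (3),
$$0\le\frac1{V_t}-\frac1{V_{t+1}}\le\frac{D_t^2}{V_t^2}=\frac{p_t^2}{A_t^2}. \tag{6}$$
When $V_t\to\infty$, the variance $1/V_t$ is the sum of its future decrements. So it is enough to show that $p_t=O(t^{1/6})$.

Here is an informal account of that bound. Consider first the rule $x_{t+1}=b_t$, away from the endpoints of $X$. Up to a factor $V_t/V_{t+1}\le1$, the normalized gap is multiplied each period by about $1+Z_{t+1}/V_t$. For $0<\nu<1$, concavity then makes $|p_t|^\nu$ a supermartingale once $V_t$ is large.

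A general rule also responds to the intercept, and the noise in $p_t$ is proportional to $p_t-c_t$ for a bounded, moving center $c_t$. There are now two candidate Lyapunov functions. The uncentered one, $|p_t|^\nu$, works when $|p_t|$ is large, because $p_t-c_t$ is then comparable to $p_t$. It fails near zero. The centered one, $|p_t-c_t|^\nu$, must pay for the motion of the center, which is of order $(1+|p_t|)/t$ per period. That cost is only of order $t^{-\nu}$ while $p_t$ is bounded.

Each candidate thus works where the other is in difficulty. If $K\ge1$ bounds $|c_t|$, then
$$F_t=\min\bigl\{2|p_t-c_t|^\nu,\ |p_t|^\nu+6K\bigr\}$$
selects the appropriate one. Switching between them costs nothing, because tomorrow's minimum is at most tomorrow's value of the term selected today. Hence $F_t$ has drift at most $Ct^{-\nu}$, and $\nu=9/10$ gives the required bound.

## 4 Conclusion

The two hypotheses on the rule exclude two different ways of learning. Smoothness prevents fast learning, since accurate beliefs lead to nearly identical actions. Transversality prevents slow learning, since it makes the normalized action gap move multiplicatively and so limits its growth. The two excluded ranges of rates overlap, which is why rough estimates are enough to prove the theorem.

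## Appendix A. Posterior foundations

*Proof of Lemma 1.* Let $(\zeta_t)$ be any sequence of standard normal variables, with arbitrary dependence. Almost surely,
$$\zeta_t^2\le4\log t\ \text{ for all large }t,\qquad \zeta_t\not\to0,\qquad |\zeta_t|\not\to\infty. \tag{A.1}$$
The first assertion follows from the Borel–Cantelli lemma, since $P(\zeta_t^2>4\log t)\le2t^{-2}$. For the others, Fatou's lemma gives $P(\zeta_t\to0)\le P(|\zeta_1|<r)$ and $P(|\zeta_t|\to\infty)\le P(|\zeta_1|>r)$ for every $r>0$.

By (2), each of
$$\frac{\alpha-a_t}{\sqrt{(\Sigma_t)_{11}}},\qquad \sqrt{V_t}\,(\beta-b_t),\qquad \sqrt{A_t}\,(\alpha+\beta\bar x_t-a_t-b_t\bar x_t) \tag{A.2}$$
is standard normal given $\mathcal F_t$, and hence unconditionally. Also, $m_t=E_t[\vartheta]$ is an $L^2$-bounded martingale. Fix a path on which $m_t$ has a finite limit $m_\infty$ and all three sequences satisfy (A.1).

*Part (i).* Apply the logarithmic bound to the first two sequences and add the resulting bounds on $(\alpha-a_t)^2$ and $(\beta-b_t)^2$.

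*Part (ii).* By (5), $\Sigma_t\to0$. If $m_\infty\ne\vartheta$, one of the first two sequences would diverge in absolute value. So $m_\infty=\vartheta$. Every subsequence of $(s_t)$ now has a further subsequence converging to $(\alpha,\beta,0,\bar x,0)$ for some $\bar x\in X$. If a complete-information limit exists near $\vartheta$, it follows that $x_{t+1}\to h(\vartheta)$, and then $\bar x_t\to h(\vartheta)$.

*Part (iii).* By (3), $\sum_tD_t^2<\infty$. The Cauchy–Schwarz inequality gives $\sum_t|D_t|/A_{t+1}<\infty$, so $\bar x_t$ converges. Since $D_t\to0$, the action has the same limit. The second sequence in (A.2) does not tend to zero, so $b_\infty\ne\beta$. The third does not diverge in absolute value, so $a_\infty+b_\infty\bar x_\infty=\alpha+\beta\bar x_\infty$. ∎

## Appendix B. Proof of generic failure

Fix $\nu=9/10$, and recall that $|x+y|^\nu\le|x|^\nu+|y|^\nu$. The letter $C$ denotes positive deterministic constants that do not depend on $t$ and may change from line to line. Constants implicit in $O(\cdot)$ may depend on the path.

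### B.1 Two elementary tools

We use the following case of Theorem 1 of Robbins and Siegmund (1971). *A nonnegative, integrable, adapted process $(G_t)$ has a finite limit almost surely on the event*
$$\sum_t\bigl(E_t[G_{t+1}]-G_t\bigr)^+<\infty. \tag{B.1}$$
This is the supermartingale convergence theorem, applied to $G_t$ minus the partial sum of the series, stopped just before that sum exceeds a given integer.

The second tool is a simple form of a known fractional-moment estimate. Compare Lemma S2.5 of KKY and the discrete Itô formula of Appleby, Berkolaiko and Rodkina (2009).

**Lemma B.1** (Concavity absorbs small errors). *There is $\delta>0$ with the following property. If $Z$ is standard normal, $\lambda$ is a number with $|\lambda|\le\delta$, and $\rho$ is a random variable with $|\rho|\le\delta\lambda^2(1+Z^2)$, then*
$$E|1+\lambda Z+\rho|^\nu\le1.$$

*Proof.* Put $\kappa=\nu(1-\nu)/2$. For all real $y$,
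$$|1+y|^\nu\le1+\nu y-\kappa y^2+C|y|^3.$$
For $|y|\le1/2$ this is Taylor's theorem. For $|y|>1/2$ the cubic term dominates when $C$ is large. Let $Y=\lambda Z+\rho$ and $\delta\le1$. With constants independent of $\delta$,
$$|EY|\le2\delta\lambda^2,\qquad EY^2\ge\lambda^2-2|\lambda|\,E|Z\rho|\ge(1-C\delta)\lambda^2,\qquad E|Y|^3\le C|\lambda|^3\le C\delta\lambda^2.$$
Hence $E|1+Y|^\nu\le1-(\kappa-C\delta)\lambda^2$, which is at most one for small $\delta$. ∎

### B.2 Proof of Proposition 4

Fix a path on which Lemma 1(i) holds and $\vartheta\in\Theta^T$. Suppose that $1/V_t=O(t^{-2/3})$. By (5) and Lemma 1(i),
$$\operatorname{tr}\Sigma_t=O(t^{-2/3}),\qquad |m_t-\vartheta|^2=O(t^{-2/3}\log t).$$
The extension $\widetilde\Psi$ is Lipschitz near $(\vartheta,0)$, so $(x_{t+1}-h(\vartheta))^2=O(t^{-2/3}\log t)$. Inequality (4) with $e=h(\vartheta)$ gives $V_t=O(t^{1/3}\log t)$, which contradicts the supposition. ∎

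### B.3 Proof of Proposition 5

*Step 1: localization.* Fix $\vartheta^0\in\Theta^T$, and write $\Psi$ also for the extension at $\vartheta^0$. Define two functions of $(m,\Sigma,\bar x)$ by
$$\gamma=\Psi_b-\bar x\,\Psi_a,\qquad c=-\Psi_a/\gamma.$$
Transversality says that $\gamma\ne0$ at $(\vartheta^0,0,h(\vartheta^0))$. Let $\mathcal N\subseteq\mathbb R^2\times\mathbb S\times\mathbb R$ be a product of three open balls around this point. Take it so small that, on $\mathcal N$, the first derivatives of $\Psi$ are bounded and Lipschitz and $\gamma$ is bounded away from zero. Then $c$ is Lipschitz on $\mathcal N$, and $|c|\le K$ there for some $K\ge1$.

Let $H_t=\{(m_t,\Sigma_t,\bar x_t)\in\mathcal N\}\in\mathcal F_t$. On $H_t$, write $\gamma_t$ and $c_t$ for the current values of $\gamma$ and $c$.

The set $U=\{\vartheta:(\vartheta,0,h(\vartheta))\in\mathcal N\}$ is an open neighborhood of $\vartheta^0$, and countably many such sets cover $\Theta^T$. So it suffices to prove the proposition on
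$$\mathcal E=\{V_t\to\infty,\ \vartheta\in U\}.$$
Almost surely on $\mathcal E$, Lemma 1(ii) gives $(m_t,\Sigma_t)\to(\vartheta,0)$. By continuity of $\Psi$, both $x_t$ and $\bar x_t$ tend to $h(\vartheta)$. Thus, almost surely on $\mathcal E$,
$$H_t\text{ occurs for all large }t,\qquad |D_t|+1/V_t\to0. \tag{B.2}$$
We never condition on $\mathcal E$. Steps 2 and 3 involve only observable events, and (B.2) enters in Step 4.

*Step 2: the recursion.* By (2),
$$k_t=\frac{(1-\bar x_tp_t,\ p_t)^\top}{A_t\sigma_t},\qquad\text{so}\qquad |k_t|^2\le C\,\frac{1+p_t^2}{A_t^2}. \tag{B.3}$$
On $H_t$, therefore, $(\Psi_a,\Psi_b)\,k_t=\gamma_t(p_t-c_t)/(A_t\sigma_t)$, with the derivatives taken at $(m_t,\Sigma_t)$.

By (1), the mean moves by $k_tZ_{t+1}$ and the covariance by $-k_tk_t^\top$. On $H_t\cap H_{t+1}$, expand $\Psi$ to first order in the mean, with error at most $C|k_t|^2Z_{t+1}^2$. The change in the covariance adds at most $C|k_t|^2$. This gives
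$$\Bigl|x_{t+2}-x_{t+1}-\frac{\gamma_t(p_t-c_t)}{A_t\sigma_t}Z_{t+1}\Bigr|\le C\,\frac{1+p_t^2}{A_t^2}\,(1+Z_{t+1}^2). \tag{B.4}$$

Next, (3) yields the exact identity
$$A_{t+1}D_{t+1}=A_tD_t+A_{t+1}(x_{t+2}-x_{t+1}).$$
Divide it by $V_{t+1}$, and put $\chi_t=V_t/V_{t+1}\in(0,1]$ and $g_t=\gamma_tA_{t+1}/(A_t\sigma_t)$. On $H_t\cap H_{t+1}$ we obtain
$$p_{t+1}=\chi_t\Bigl[p_t+\frac{g_t}{V_t}(p_t-c_t)Z_{t+1}+R_{t+1}\Bigr],\qquad |R_{t+1}|\le C\,\frac{1+p_t^2}{A_tV_t}\,(1+Z_{t+1}^2). \tag{B.5}$$
Set $R_{t+1}=0$ off $H_t\cap H_{t+1}$. By (5) and $V_t\ge V_0$, we have $1\le\sigma_t\le C$. Hence $1/C\le|g_t|\le C$ on $H_t$.

*Step 3: the Lyapunov function.* Let $F_t=0$ off $H_t$, and on $H_t$ let
$$F_t=\min\bigl\{2|p_t-c_t|^\nu,\ |p_t|^\nu+6K\bigr\}.$$
We claim that, for a small deterministic $\eta>0$,
$$E_t[F_{t+1}]\le F_t+CA_t^{-\nu}\qquad\text{on }H_t\cap\{|D_t|+1/V_t\le\eta\}. \tag{B.6}$$
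Given $\mathcal F_t$, both $F_{t+1}$ and $R_{t+1}$ are Borel functions of the standard normal variable $Z=Z_{t+1}$. So Lemma B.1 can be applied under $E_t$. We distinguish two $\mathcal F_t$-measurable cases.

*Case 1: the first term attains the minimum.* Then
$$2|p_t|^\nu\le2|p_t-c_t|^\nu+2K\le|p_t|^\nu+8K,$$
so $|p_t|\le C$. On $H_{t+1}$, (B.5) gives
$$p_{t+1}-c_{t+1}=\chi_t(p_t-c_t)\Bigl(1+\frac{g_t}{V_t}Z\Bigr)+\chi_tR_{t+1}-(1-\chi_t)c_t-(c_{t+1}-c_t).$$
Each of the last three terms is at most $C(1+Z^2)/A_t$ in absolute value. For the first, use (B.5) and $V_t\ge V_0$. For the second, $1-\chi_t\le D_t^2/V_t=p_tD_t/A_t\le C/A_t$. For the third, (B.3) gives $|k_t|\le C/A_t$, and the Lipschitz property of $c$, with (1) and (3), gives
$$|c_{t+1}-c_t|\le C\bigl(|k_t||Z|+|k_t|^2+|D_t|/A_t\bigr).$$
Bounding $F_{t+1}$ by its first term, we get
$$F_{t+1}\le F_t\,\Bigl|1+\frac{g_t}{V_t}Z\Bigr|^\nu+CA_t^{-\nu}(1+Z^2).$$
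This also holds off $H_{t+1}$, where $F_{t+1}=0$. For small $\eta$, Lemma B.1 with $\lambda=g_t/V_t$ and $\rho=0$ gives (B.6).

*Case 2: the second term is strictly smaller.* Then $|p_t|>2K$, since otherwise $2|p_t-c_t|^\nu\le2(3K)^\nu\le6K$. Put
$$\lambda=\frac{g_t}{V_t}\Bigl(1-\frac{c_t}{p_t}\Bigr),\qquad \rho=\frac{R_{t+1}}{p_t}.$$
Bound $F_{t+1}$ by its second term. By (B.5) and $\chi_t\le1$,
$$F_{t+1}\le|p_t|^\nu\,|1+\lambda Z+\rho|^\nu+6K,$$
and again this also holds off $H_{t+1}$. Since $|c_t/p_t|\le1/2$, we have $1/(CV_t)\le|\lambda|\le C/V_t$. Since $|p_t|\ge1$,
$$|\rho|\le C\,\frac{|p_t|}{A_tV_t}(1+Z^2)=C\,\frac{|D_t|}{V_t^2}(1+Z^2)\le C\eta\,\lambda^2(1+Z^2).$$
For small $\eta$, Lemma B.1 gives $E_t[F_{t+1}]\le|p_t|^\nu+6K=F_t$. This completes the proof of (B.6).

*Step 4: the rate.* Let $G_t=A_t^{-\nu/6}F_t$. Each $G_t$ is a bounded random variable, because $|p_t|\le CA_t$. By (B.2) and (B.6), almost surely on $\mathcal E$,
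$$E_t[G_{t+1}]-G_t\le CA_t^{-7\nu/6}=CA_t^{-21/20}\qquad\text{for all large }t.$$
So (B.1) holds, and $\sup_tG_t<\infty$ almost surely on $\mathcal E$. On $H_t$ we have $|p_t|^\nu\le F_t+K$, and hence $p_t=O(t^{1/6})$. Since $V_t\to\infty$, summing (6) gives
$$\frac1{V_t}\le\sum_{j\ge t}\frac{p_j^2}{A_j^2}=O\Bigl(\sum_{j\ge t}j^{-5/3}\Bigr)=O(t^{-2/3}).$$
This is the assertion of the proposition. ∎

### B.4 Proof of Theorem 3

*Interior regular parameters.* Propositions 4 and 5 together give $P(V_t\to\infty,\ \vartheta\in\Theta^T)=0$.

*Locally constant parameters.* Consider a path on which Lemma 1 holds, $V_t\to\infty$ and $\vartheta\in\Theta^C$. Let $e$ be as in Definition 2. The states $(\alpha,\beta,1/n,e,1/n)$ show that the complete-information limit at $\vartheta$ is $e$. By Lemma 1(ii), $s_t\to(\alpha,\beta,0,e,0)$, so $x_{t+1}=e$ for all large $t$. Then (4) bounds $V_t$, a contradiction. This proves the first assertion of the theorem.

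*The remaining assertions.* By the first assertion and Lemma 1(iii), the event $\{\vartheta\in\Theta_\psi\}\setminus(\mathcal W\cap\mathcal L)$ is $P$-null. Since $\vartheta$ has law $\mu$, the identity for Borel sets $B\subseteq\Theta_\psi$ follows, both for $\mathcal W\cap\mathcal L$ and for $\mathcal W$. The path is a Borel function of $\vartheta$ and the independent shock sequence, so Fubini's theorem gives
$$\int_{\Theta_\psi}\bigl(1-P_\vartheta(\mathcal W\cap\mathcal L)\bigr)\,\mu(d\vartheta)=0.$$
The density of $\mu$ is positive everywhere. Hence $P_\vartheta(\mathcal W\cap\mathcal L)=P_\vartheta(\mathcal W)=1$ for Lebesgue-almost every $\vartheta\in\Theta_\psi$. ∎

### B.5 Smoothness in the state coordinates

This subsection is not needed for Theorem 3. Let $\Theta^I$ be the set of parameters $\vartheta$ with the following three properties.

1. The rule has a complete-information limit $h$ near $\vartheta$.
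2. Near $s^\star(\vartheta)=(\alpha,\beta,0,h(\vartheta),0)$ in $\mathbb R^5$, there is a $C^1$ function $\bar\psi$ with locally Lipschitz first derivatives that equals $\psi$ at feasible states.
3. $\bar\psi_b-\bar x\,\bar\psi_a\ne0$ at $s^\star(\vartheta)$.

**Proposition B.2** (State form; Theorem C.2 of KKY). *The set $\Theta^I$ is open, and Theorem 3 holds with $\Theta^I\cup\Theta^C$ in place of $\Theta_\psi$.*

*Proof.* Fix $\vartheta^0\in\Theta^I$. We begin, as KKY do, by showing that $\bar\psi$ is nearly flat in $\bar x$. By continuity, $\bar\psi(a,b,0,\bar x,0)=h(a,b)$ near $s^\star(\vartheta^0)$ whenever $\bar x\in X$. So $h$ is $C^1$ near $\vartheta^0$, and its gradient at $\vartheta^0$ is nonzero by property 3. As $h$ takes values in $X$, the action $h(\vartheta^0)$ is interior. On a small open box $\mathcal N$ around $s^\star(\vartheta^0)$, therefore, $\bar\psi_{\bar x}$ vanishes where $u=w=0$, and $|\bar\psi_{\bar x}|\le C(|u|+|w|)$.

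Repeat Step 1 with this box, with $\bar\psi$ in place of $\Psi$, and with $H_t=\{s_t\in\mathcal N\}$ and $U=\{\vartheta:s^\star(\vartheta)\in\mathcal N\}$. Then $U$ is an open neighborhood of $\vartheta^0$ contained in $\Theta^I$, and Lemma 1(ii) gives (B.2). For $\vartheta\in U$, on $H_t$,
$$|x_{t+1}-h(\vartheta)|=|\bar\psi(s_t)-\bar\psi(\alpha,\beta,0,\bar x_t,0)|\le C\bigl(|m_t-\vartheta|+1/V_t\bigr).$$
This is the bound used in Section B.2, so the conclusion of Proposition 4 holds almost surely on $\mathcal E$.

For Section B.3, equations (3) and (6) give, on $H_t$,
$$|u_{t+1}-u_t|+|w_{t+1}-w_t|\le\frac{1+p_t^2}{A_t^2},\qquad |\bar x_{t+1}-\bar x_t|\le\frac C{A_t},$$
$$|\bar\psi_{\bar x}(s_t)(\bar x_{t+1}-\bar x_t)|\le\frac{C|D_t|}{A_tV_t}=\frac{C|p_t|}{A_t^2}.$$
A first-order expansion in $(a,b,\bar x)$ and the Lipschitz bound in $(u,w)$ now give (B.4). The same increments give $|c_{t+1}-c_t|\le C(1+Z^2)/A_t$ in Case 1. The rest of Sections B.3 and B.4 applies unchanged. ∎
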